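# Phase transitions for whole counties on a random grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping the most counties whole and making the fewest county splits are different goals in political districting. Do they differ on typical instances, and what are their typical values? We study a square grid of divisible counties whose populations are i.i.d., with mean one and a bounded density on a compact positive interval. There are $k$ contiguous districts and $m\to\infty$ counties per district. Each district must be within $\lambda^{-xm}$ of the ideal population, where $\lambda\approx1.7446$ is the growth constant of self-avoiding walks crossing a square.

As $k\to\infty$, the minimum number of county splits per district tends to $\max\{0,1-1/x\}$. If $x<2$ or $x\ge4$, the minimum number of split counties per district tends to one third of this, and one plan nearly attains both minima. If $x_1<x<4$, it tends to $1/4$, and the two scores trade off one for one. Here $x_1>2$ depends on the population law, and is below $3.41$ for the uniform law on $[\frac12,\frac32]$. For the remaining $x$ we give bounds. For fixed $k$, whole-county plans disappear at $x=k/(k-1)$.

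**Keywords:** Political districting, whole counties, county splits, number partitioning, self-avoiding walks, phase transition

## 1 Introduction

How many counties must a typical state split when its districts have to be almost exactly equal in population? Shahmizad and Buchanan [1] compute the maximum number of whole counties for US states at deviations of $\pm0.5\%$ and $\pm5\%$. At those deviations, nearly every necessary split has a local cause, such as an overpopulated county. Most congressional plans, however, are balanced to within one person. A split may then be needed only because no arrangement of whole counties happens to have the right sums.

A second question comes from Splitigan, the four-district example in [1]. Its max-whole plan splits one county three times, while its min-split plan splits two counties once each. Is this conflict an artifact of a hand-built instance, or does it also arise at random?

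**Our contributions.** We study both questions on a square grid of divisible counties with independent random populations, as the number $m$ of counties per district grows. We write the allowed deviation, in units of the mean county population, as $\lambda^{-xm}$. For a growing number $k$ of districts, we obtain the limits in Table 1. The constant $x_1$ is defined in (1). It is about $2.68$ for populations uniform on $[\frac12,\frac32]$.

**Table 1:** Limits of the two minima, divided by $k$.

| tightness | county splits | split counties | one plan nearly optimal for both? |
|---|---|---|---|
| $x\le1$ | $0$ | $0$ | yes |
| $1<x<2$ | $1-1/x$ | $(1-1/x)/3$ | yes |
| $2\le x\le x_1$, $x<4$ | $1-1/x$ | bounds only | open |
| $x_1<x<4$ | $1-1/x$ | $1/4$ | no |
| $x\ge4$ | $1-1/x$ | $(1-1/x)/3$ | yes |

So, whenever $x_1<4$, tightening the deviation makes the two objectives agree, then conflict, then agree again. For $k=4$ and $x_1<x<4$, a random state has exactly Splitigan's tradeoff with high probability. For every fixed $k$, we also find the exponential rate of the smallest deviation that a whole-county plan can achieve.

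For a sense of scale, take seven counties per district, each with about 100,000 people. A deviation of $\pm0.5\%$ gives $x\approx0.9$, and a deviation of one person gives $x\approx3$. Our theorems are asymptotic and make no claim about actual states.

**Outline.** Section 2 gives the model and earlier work. Section 3 states the main theorem. Section 4 proves lower bounds, Section 5 constructs plans, and Section 6 combines them. Section 7 treats fixed $k$, and Section 8 concludes.

## 2 Background

### 2.1 Terminology and Notation

The state is the square $[0,N]^2$. Its set $C$ of counties consists of the $n=N^2$ unit cells, and two counties are adjacent if they share a side. The populations $p_c$ are independent copies of a random variable $p$. We assume that $p$ has mean $1$, takes values in $[a,b]$ with $a>0$, and has a density bounded by some $\beta\ge1$. Each county's population is spread uniformly over it. We write $p(S)$ for the population of $S$.

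There are $k\ge2$ districts. For a fixed $x>0$, and with $\lambda$ as in Fact 1 below, put
$$m=n/k,\qquad T=p(C)/k,\qquad \delta=\lambda^{-xm},\qquad L=T-\delta,\qquad U=T+\delta .$$
Throughout, $m\to\infty$, and *whp* means with probability tending to one. The law of $p$ and the value of $x$ are fixed.

A *region* is a finite union of axis-parallel rectangles whose interior is connected. A *plan* $D$ divides the state into $k$ regions, called districts, each with population in $[L,U]$. A district *meets* a county if they overlap in positive area. A county that meets $t\ge2$ districts is *split* and contributes $t-1$ *county splits*.

Let $s(D)$ be the number of split counties and $\sigma(D)$ the number of county splits. Their minima over all plans are $s^*$ and $\sigma^*$. The max-whole objective of [1] is $\omega^*=n-s^*$.

Following [2, 3], a *county clustering* is a partition of $C$ into connected sets $C_1,\dots,C_q$, together with positive integer *sizes* $k_i$ that sum to $k$ and satisfy $k_iL\le p(C_i)\le k_iU$. Let $q^*$ be the largest possible $q$.

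#### 2.1.1 Growth Constants

Let $W_r$ count the self-avoiding lattice paths in $[0,r]^2$ from $(0,0)$ to $(r,r)$. Let $Z_r$ count the *cow-patches* in $[0,r]^2$. These are the sets of vertex-disjoint lattice paths that have both ends on the boundary and use no boundary edge.

**Fact 1** ([5, 6] and [7, Sections 4–5]) *Both $W_r^{1/r^2}$ and $Z_r^{1/r^2}$ converge to the same constant $\lambda$, and $1.628<\lambda<1.782$.*

**Fact 2** ([8–10]) *Up to translation, there are at most $\kappa^j$ connected sets of $j$ cells, where $\kappa$ is Klarner's constant and $4<\kappa<4.65$.*

Define $\gamma>0$ and $x_1$ by
$$\kappa\,\mathbb E\,e^{-\gamma p}=1,\qquad x_1=\gamma/\log\lambda. \tag{1}$$
Jensen's inequality gives $\gamma\ge\log\kappa$, so $x_1>2$.

*Example 1* If $p$ is uniform on $[\frac12,\frac32]$, then $\mathbb Ee^{-1.66p}<0.213<1/4.65$. Hence $x_1<1.66/\log1.628<3.41$. The numerical estimates $\lambda\approx1.7446$ and $\kappa\approx4.06$ give $x_1\approx2.68$. ■

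### 2.2 Literature Review

Carter et al. [3] related county splits to county clusterings. Shahmizad and Buchanan [2] named the inequality $\sigma^*\ge k-q^*$ *weak split duality* and found it tight on US instances. Buchanan, Ezazipour and Shahmizad [4] found whole-county plans with one-person deviation in several states. These papers do not study random instances.

Without contiguity or splitting, our problem is random number partitioning. For two parts, the best deviation is about $2^{-n}$ [11–13]. For $k$ parts, the corresponding scale is $k^{-n/(k-1)}$; see [14] for a statistical physics derivation and [15] for rigorous results with parts of equal cardinality. Theorem 2 shows that contiguity on the grid replaces the base $k$ by $\lambda$, whatever the value of $k$. We borrow the second moment method from [11], and the idea of enlarging a set of attainable sums by random translations from Lueker [12].

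Najt, DeFord and Solomon [16] discuss the connection between grid partitions and self-avoiding walks. Guttmann and Jensen [17] proved that there are $\lambda^{n+o(n)}$ partitions of an even grid into two connected parts of equal area. We use their device of pairing tiles with complementary areas, as well as the box decompositions of [5, 7]. For $N$ equal parts, Donnay and Kahle [18] gave an upper bound of about $3.21^n$. We need the sharper bound $\lambda^{n+o(n)}$ for any $o(n)$ parts, which is Lemma 2.

## 3 Overall Approach

Write $y_+=\max\{y,0\}$.

**Theorem 1** *In the model of Section 2.1, let $k\to\infty$ and $m\to\infty$, and fix $\varepsilon>0$. The limits below hold in probability.*

1. *For every $x>0$, we have $\sigma^*/k\to(1-1/x)_+$.*
2. *If $x<2$ or $x\ge4$, then $s^*/k\to\frac13(1-1/x)_+$. Whp, some plan has both $s\le s^*+\varepsilon k$ and $\sigma\le\sigma^*+\varepsilon k$.*
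3. *If $x_1<x<4$, then $s^*/k\to\frac14$. Whp, every plan has $s+\sigma\ge(1-\varepsilon)k$. For each $t\in[\frac14,\frac1x]$, whp some plan has $s\le(t+\varepsilon)k$ and $\sigma\le(1-t+\varepsilon)k$.*
4. *For all $2\le x<4$, whp $\frac13(1-1/x)-\varepsilon\le s^*/k\le\frac14+\varepsilon$.*

The proof is completed in Section 6. The idea is as follows. The state has about $\lambda^n$ partitions into large connected sets. Each cluster imposes an equation that holds with probability about $\delta=\lambda^{-xm}$. We can therefore afford about $k/x$ clusters.

Each cluster saves one county split. A square county can be shared among four districts, so clusters of sizes $1,4,7,\dots$ use split counties most efficiently. For $x>x_1$, however, clusters of size $1$ have essentially vanished. Max-whole then prefers size $4$, while min-split prefers average size $x$.

The main work is to turn this count into plans. Each district has only a few neighbors, yet together the districts must use almost all of the $\lambda^n$ choices. We interlock neighboring districts like combs and solve the resulting balance equations jointly.

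## 4 Lower Bounds

### 4.1 Cluster Inequalities

Given a plan, join two districts if they meet a common county. The districts in a component of this graph cover a connected set of counties. The components thus form a county clustering, which we call the *plan's clustering*.

The first inequality below is weak split duality [2, 3]. The second is a counterpart for split counties.

**Lemma 1** (cluster inequalities) *Suppose that $L>b$. If a plan's clustering has sizes $k_1,\dots,k_q$, then*
$$\sigma\ge k-q\qquad\text{and}\qquad s\ge\sum_{i=1}^q\left\lceil\frac{k_i-1}{3}\right\rceil .$$

*Proof* Start with $k$ isolated districts. Joining the $t$ districts that meet a given county lowers the number of components by at most $t-1$. This gives the first inequality.

For the second, let $R$ be a connected component of the set of split counties in cluster $i$, and let $t=|R|$. The boundary of $R$ has at most $4t-2(t-1)=2t+2$ unit segments. A district that meets $R$ but is not contained in it crosses one of these segments. The county on the other side lies in cluster $i$, so it is whole by the maximality of $R$. Each segment therefore serves at most one district.

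Since $p(R)\le bt<Lt$, at most $t-1$ districts lie inside $R$. So $R$ meets at most $3t+1$ districts, and it lowers the number of components by at most $3t$. Summing over $R$ shows that cluster $i$ has at least $(k_i-1)/3$ split counties. □

The hypothesis holds for large $m$, since $L\ge am-1$.

### 4.2 Number of Clusters

**Lemma 2** *If $k=o(n)$, there are at most $\lambda^{n+o(n)}$ partitions of $C$ into at most $k$ connected sets.*

*Proof* A partition is determined by the unit segments that separate different parts. Together with the state's boundary, these form a plane graph with minimum degree at least two and at most $k$ bounded faces. By Euler's formula, this graph has at most $2k$ vertices of degree three or more.

Fix $r$ and pack $\lfloor N/r\rfloor^2$ boxes of side $r$ into the state. Call a box *bad* if it contains an entire part, or if its interior contains a vertex of degree three or more. At most $3k$ boxes are bad. In any other box, the interior separating segments form a cow-patch, because a cycle would enclose an entire part.

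We can specify the partition by recording which boxes are bad, a cow-patch for each other box, and the status of every remaining segment. The logarithm of the number of choices is at most
$$\frac{n}{r^2}\log(2Z_r)+O\!\left(kr^2+\frac nr+rN\right).$$
Divide by $n$, let $n\to\infty$ and then $r\to\infty$, and apply Fact 1. □

**Proposition 1** *For each $\varepsilon>0$, whp $q^*<1+(1+\varepsilon)k/x$.*

*Proof* Fix a connected partition $C_1,\dots,C_q$ and sizes $k_1,\dots,k_q$. The populations $p(C_i)$ are independent, each with density at most $\beta$. Hence $(p(C_1),\dots,p(C_{q-1}),p(C))$ has density at most $\beta^q$.

In a county clustering, the last coordinate lies in $[0,bn]$. Given that coordinate, the $i$th lies in an interval of length $2k_i\delta$. Using $\prod_i k_i\le2^k$, the probability of this event is at most
$$\beta^q\,bn\prod_{i<q}2k_i\delta\le bn\,(4\beta)^k\,\delta^{q-1}.$$
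If $q-1\ge(1+\varepsilon)k/x$, then $\delta^{q-1}\le\lambda^{-(1+\varepsilon)n}$. There are at most $2^k$ size vectors, and $k=o(n)$. By Lemma 2, the union bound is $\lambda^{-\varepsilon n+o(n)}$. □

### 4.3 Whole-County Districts

**Proposition 2** *If $x>x_1$, then for each $\varepsilon>0$, whp fewer than $\varepsilon k$ connected sets of counties have population in $[L,U]$. In particular, if $k$ is fixed, then whp there are none.*

*Proof* Choose $\gamma'>\gamma$ and $\xi>0$ with $(1+\xi)\gamma'<x\log\lambda$. Then $\phi:=\mathbb Ee^{-\gamma'p}<1/\kappa$. Whp $U\le(1+\xi)m$, so it suffices to count the connected sets $S$ with
$$|p(S)-T|\le\delta\qquad\text{and}\qquad p(S)\le(1+\xi)m.$$

Let $|S|=j$, pick $c\in S$, and condition on all populations except $p_c$. Then $p(S)-T$ is affine in $p_c$ with slope $1-1/k\ge\frac12$. The two conditions therefore hold with probability at most
$$4\beta\delta\,\Pr\big[p(S\setminus\{c\})\le(1+\xi)m\big]\le4\beta\delta\,e^{(1+\xi)\gamma'm}\phi^{j-1}.$$
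By Fact 2, there are at most $n\kappa^j$ choices of $S$. Summing the geometric series in $j$ gives an expected count of $km\,e^{-\Omega(m)}=o(k)$. Markov's inequality finishes the proof. □

## 5 Construction

### 5.1 Blueprint

A blueprint says which districts will form clusters and how much territory each pair of districts may trade.

**Definition 1** (blueprint) A *blueprint* divides the districts $1,\dots,K$, where $K\ge2$, into consecutive intervals of sizes $k_1,\dots,k_q$, called *groups*. It also has a finite multiset $E$ of *links*. Each link $e$ joins two districts from different groups and has a weight $w_e>0$. We require the following.

- **(B1)** No two links $\{u,v\}$ and $\{u',v'\}$ have $u<u'<v<v'$.
- **(B2)** The links at each district have total weight less than $2$.
- **(B3)** If the groups are partitioned into $j\ge2$ classes, then the links between different classes have total weight greater than $(j-1)x$.

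Its *scores* are $\bar s=\sum_i\lceil(k_i-1)/3\rceil$ and $\bar\sigma=K-q$.

Condition (B3) is a weighted form of the condition of Nash-Williams and Tutte for packing spanning trees [19, 20].

**Lemma 3** *If $K\ge2$, every $k_i>x/2$, and $K/q>x$, then there is a blueprint with these group sizes.*

*Proof* Order the sizes so that $k_1\le\dots\le k_q$. For small $\tau>0$, let $t=\lceil2/\tau\rceil-1$ and $t'=\lfloor x/\tau\rfloor+1$. Then
$$t\tau<2,\qquad t'\tau>x,\qquad tk_1\ge t',\qquad tK\ge2qt'.$$
Give each district $t$ tokens and scan them in district order, keeping a stack. In each group but the last, push the final $t'$ tokens. Each other token pops the top of the stack and is matched to it, or is discarded if the stack is empty. Make each matched pair a link of weight $\tau$. Links join different groups, and (B1) and (B2) hold.

We claim that the stack ends empty. Otherwise, say that its bottom token was pushed in group $j<q$. From that push onward, there are at most $(q-j)t'$ pushes and no discards. Since the sizes are sorted, the number of pops in later groups is
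$$t\sum_{i>j}k_i-(q-j-1)t'\ \ge\ 2(q-j)t'-(q-j-1)t'\ >\ (q-j)t',$$
which is a contradiction.

So every group but the last sends weight $t'\tau>x$ to later groups. In each class that does not contain group $q$, the latest group sends all of this weight out of the class. This proves (B3). □

### 5.2 Subset Sums

The next lemma lets us make fine adjustments. For a set of reals, $|\cdot|$ denotes Lebesgue measure.

**Lemma 4** *Let $\Sigma$ be the set of subset sums of $\ell$ independent copies $X_1,\dots,X_\ell$ of $p$. Fix $\alpha>0$ and $\chi>0$, and let $\ell\to\infty$.*

1. *Whp, every point of $[\ell/8,7\ell/8]$ is within $\alpha$ of $\Sigma$.*
2. *If $B\subseteq[0.4\ell,0.6\ell]$ is a deterministic measurable set with $|B|\ge\ell^{-\chi}$, then $\Sigma$ meets $B$ with probability $1-o(1)$, uniformly in $B$.*

*Proof* (1) Since $p$ has no atoms, there is $\alpha'>0$ with $\Pr[\alpha'\le X_1-X_2\le\alpha]>0$. Whp there are $\lceil b/\alpha'\rceil$ disjoint pairs with such a difference. Take the smaller member of each pair, then exchange these for the larger members one at a time. The resulting sums cross an interval of length at least $b$ in steps of at most $\alpha$. Now add the prefix sums of the other variables. Whp these run from $0$ to $(1+o(1))\ell$ in steps of at most $b$.

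(2) The density of $X_1+X_2$ is a convolution of square-integrable functions, so it is continuous. It is therefore bounded below by a positive constant on some interval $[z-2\alpha_0,z+2\alpha_0]$. Replacing $\chi$ by $\chi+1$, we may assume that $B$ lies in an interval of length one.

Put $B_0=B$ and $B_i=B_{i-1}\cup(B_{i-1}-X_i)$ for $i\le\sqrt\ell$. Given $B_{i-1}$,
$$\mathbb E\,|B_{i-1}\cap(B_{i-1}-X_i)|\le\beta|B_{i-1}|^2.$$
So, as long as $|B_{i-1}|\le1/(4\beta)$, the measure grows by a factor of at least $3/2$ with conditional probability at least $1/2$. Only $O(\log\ell)$ such steps are needed. Whp the final set $B'$ therefore has $|B'|\ge1/(4\beta)$. It now suffices to find a subset sum of the unused variables in $B'$.

The set $B'$ lies in an interval of length $O(\sqrt\ell)$. Hence some interval $J$ of length $\alpha_0$ has $|B'\cap J|=\Omega(\ell^{-1/2})$. Apply part 1 to the next $\lfloor3\ell/4\rfloor$ variables. Whp they have a subset sum $y$ with $J-y\subseteq[z-2\alpha_0,z+2\alpha_0]$.

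The remaining variables form $\Omega(\ell)$ disjoint pairs. Each pair independently has its sum in $(B'\cap J)-y$ with probability $\Omega(\ell^{-1/2})$. Whp one of them does. □

### 5.3 Layout and Balance

*Remark 1* Suppose that up to four districts each own a different whole neighbor of a county. Then they can share that county in any positive proportions and stay contiguous. Each in turn takes a strip along its own side of the remaining rectangle.

**Proposition 3** *For each blueprint there is $\eta\in(0,1)$ with the following property. Let $k\ge K$, let $h$ be the largest odd integer with $h^2\le(K-\eta)m$, and let $Q$ be an $h\times h$ square of counties. Then whp $Q$ is* good, *meaning that it can be divided into $K$ regions such that:*

- *there are at most $\bar s$ split counties and at most $\bar\sigma$ county splits;*
- *regions $1,\dots,K-1$ each have population within $\delta$ of $T$, and their total is within $\delta$ of $(K-1)T$;*
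- *region $K$ contains the outermost ring of counties of $Q$.*

*Proof* In Steps 1–5, we replace $T$ by an arbitrary deterministic value $(1+o(1))m$. Step 6 restores its true value.

**Step 1: hubs and auxiliary links.** Call the links of $E$ *main*. We add $K-1$ *auxiliary* links that form a spanning tree on the districts. The *inner* ones join consecutive districts of the same group. The $d=q-1$ *outer* ones are copies of main links that connect the groups; these exist by (B3).

Give each auxiliary link weight $\eta$. By (B2), we can choose $\eta$ so small that every district $u$ has *residual* $1-\frac12\sum_{e\ni u}w_e>\eta$, where the sum is over all links.

For a group $u_1<u_2<\cdots$, create *hubs* serving $\{u_1,\dots,u_4\}$, $\{u_4,\dots,u_7\}$, and so on. The last hub serves two, three, or four districts, and a group of size one has no hub. The two ends of each inner link share a hub. The hubs will be the only split counties, which gives $\bar s$ split counties and $\bar\sigma$ county splits.

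Choose $\theta<1$ such that (B3) still holds for the weights $\theta w_e$. Then choose a small $\zeta\in(0,\eta/(100K)]$ and a large $r$ such that, for every main link,
$$\frac{w_e-\zeta}{(r+1)^2}\,\log\frac{W_{r-2}}{r^2}>\theta w_e\log\lambda. \tag{2}$$
This is possible by Fact 1. None of these constants depends on $m$.

**Step 2: layout.** In a square of area $K-\eta$, allot a vertical slab of area $w_e$ to each link. Allot to each district a slab, its *body*, whose area is its residual, reduced by $\eta$ for district $K$. These areas sum to $K-\eta$. Shrink the slabs to disjoint rectangles in the interior, losing total area at most $\zeta/2$. Place a point for each hub in the free space.

The incidence graph of districts with links and hubs is planar, with district $K$ on the outer face. To see this, put the districts on a line, the hubs above it, and the links below it, using (B1). Thicken the vertices to discs, carry the discs to the chosen rectangles and to small squares around the hubs by a homeomorphism, and make the edges rectilinear. This gives *wires*, disjoint except at hubs, as follows:

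- for a link $\{u,v\}$, from body $u$ to the top of its rectangle and from body $v$ to the bottom;
- for a hub, from each body that it serves, arriving from different directions;
- from body $K$ to the boundary of the square.

Scale this fixed drawing to $Q$ and round it to counties. Each hub becomes one county, and each wire becomes a path of $O(\sqrt m)$ counties. Each district receives its body and wires. District $K$ also receives the outer ring.

Fill each link's rectangle with an array of square *tiles*, even in number, that are surrounded and separated by corridors one county wide. Tiles have side $r$ in main links and side $1$ in auxiliary links. For a link $\{u,v\}$, give the top row to $u$ and the bottom row to $v$. Between these rows, give the vertical corridors alternately to $u$ and $v$. Give what remains of the horizontal corridors to $u$ and $v$ in alternate rows. Every tile now has a wall of $u$ on one side and a wall of $v$ on the opposite side.

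The counties of $Q$ outside the tiles and hubs form a connected set. We can therefore give the unassigned ones, one at a time, to adjacent districts. Each district $u$ now owns a connected set $F_u$, its *frame*.

Let $Y_e$ be the set of counties in the tiles of link $e$. The ends of a link share its corridors equally, up to $O(\sqrt m)$ counties. So, for large $m$,
$$\Big|\,|F_u|+\tfrac12\sum_{e\ni u}|Y_e|-m\,\Big|\le\zeta m\qquad\text{for all }u<K. \tag{3}$$
Each auxiliary link $f$ has $\ell_f:=|Y_f|\ge\eta m/5$. Its tile counties can be shared between its ends in any way without harming contiguity.

**Step 3: choices in a main link.** Place a path counted by $W_{r-2}$ in the central square of a tile. Extend it by one vertical step at each end. It divides the tile into two connected sets, one containing the left column and the other containing the right column.

For some $i$, at least $W_{r-2}/r^2$ such divisions put exactly $i$ counties on the left. Their mirror images put $r^2-i$ counties on the left. In a main link $e=\{u,v\}$, give $u$ exactly $i$ counties in each of half the tiles and $r^2-i$ in each of the others.

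This defines a family $\mathcal F_e$ of subsets of $Y_e$, each of size $|Y_e|/2$. Any member can go to $u$, with its complement going to $v$, and both districts stay contiguous. By (2), for large $m$,
$$|\mathcal F_e|\ge\lambda^{\theta w_em}. \tag{4}$$

Let $\mathcal F=\prod_{e\in E}\mathcal F_e$ and $M=|\mathcal F|$. Call $S=(S_e)\in\mathcal F$ *typical* if, for every $e$, both $p(S_e)$ and $p(Y_e\setminus S_e)$ are within $m^{2/3}$ of $|Y_e|/2$. By Chebyshev's inequality, each $S$ is typical with probability $1-O(m^{-1/3})$. By Markov's inequality, whp at least half of $\mathcal F$ is typical.

For an auxiliary link $f$, let $\Gamma_f$ be the set of districts that $f$ separates from $K$ in the spanning tree. For now, share each hub equally among its districts. The total population of $\Gamma_f$ is then
$$P_f+\Psi_f(S)+y_f .$$
Here $\Psi_f(S)$ comes from the tiles of main links, and $y_f$ is a subset sum of $Y_f$ that we are free to choose. The term $P_f$ comes from frames, hubs, and auxiliary links with both ends in $\Gamma_f$. It depends neither on our choices nor on the populations in $Y_f$.

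Whp every $P_f$ is within $m^{2/3}$ of its mean. When $P_f$ is this close, (3) and $K\zeta m\le\ell_f/20$ show that every typical $S$ has
$$|\Gamma_f|\,T-P_f-\Psi_f(S)\in[0.44\ell_f,\,0.56\ell_f]. \tag{5}$$

**Step 4: the main links reach a large set.** If $d=0$, there are no main or outer links, and only the inner links of Step 5 need attention. Suppose that $d\ge1$. Let $\Psi(S)\in\mathbb R^d$ list the values $\Psi_f(S)$ for the outer links $f$. Put $\delta'=\delta/K$ and
$$A=\bigcup_{S\text{ typical}}\big(\Psi(S)+[0,\delta']^d\big).$$
We claim that whp $\operatorname{vol}(A)\ge1/m$.

Let $g$ be the sum, over all $S\in\mathcal F$, of the indicator functions of these cubes. Consider a pair $S,S'$ that differs exactly on the links of $E'\subseteq E$. Let $j$ be the number of components that $E'$ forms on the groups. Links between these components lie outside $E'$. By (4) and (B3), the number of such pairs is at most
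$$M^2\Big/\prod_{e\notin E'}|\mathcal F_e|\le M^2\delta^{j-1}.$$

For an outer link $f$, the set $\Gamma_f$ is a union of groups. Let $\mathbf v_i\in\{0,1\}^d$ record which of these sets contain group $i$. Then $\mathbf v_q=0$. The vectors $\mathbf v_1,\dots,\mathbf v_{q-1}$ form a basis, since their matrix is unitriangular when groups and outer links are ordered along the tree.

The difference $\Psi(S)-\Psi(S')$ is a sum over $e\in E'$. A link from group $i$ to group $i'$ contributes
$$\big(p(S_e)-p(S'_e)\big)(\mathbf v_i-\mathbf v_{i'}).$$
The scalar factors are independent, and each has density at most $\beta$. A spanning forest of $E'$ supplies $q-j$ linearly independent integer vectors. Condition on the scalars outside this forest. A nonzero integer minor has absolute value at least one, so some $q-j$ coordinates of $\Psi(S)-\Psi(S')$ have joint density at most $\beta^{q-j}$. The two cubes thus overlap with probability at most $(2\beta\delta')^{q-j}$.

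Summing over the boundedly many sets $E'$ gives
$$\mathbb E\int g^2\le\sum_{E'}M^2\delta^{j-1}(2\beta\delta')^{q-j}(\delta')^d=O\big(M^2(\delta')^{2d}\big).$$
So whp $\int g^2\le\frac m4M^2(\delta')^{2d}$. Since half of $\mathcal F$ is typical, $\int_Ag\ge\frac12M(\delta')^d$. The claim follows from $(\int_Ag)^2\le\operatorname{vol}(A)\int g^2$.

**Step 5: balance.** Reveal all populations except those in the tiles of outer links. This determines $A$, which lies in a cube of side $m$. Order the outer links $f_1,\dots,f_d$ so that those inside $\Gamma_{f_i}$ precede $f_i$. We will choose
$$z_i=|\Gamma_{f_i}|\,T-P_{f_i}-y_{f_i}$$
one coordinate at a time so that $z\in A$.

Suppose that the section of $A$ at $z_1,\dots,z_{i-1}$ has volume $\nu\ge m^{-O(1)}$. By Fubini's theorem, the values of $z_i$ that leave a section of volume at least $\nu/(2m)$ have measure at least $\nu/(2m^{d-i})$. (In dimension zero, a point has volume one.)

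The corresponding set of values of $y_{f_i}$ is known before $Y_{f_i}$ is revealed. By (5), whp it lies in $[0.4\ell_{f_i},0.6\ell_{f_i}]$. By Lemma 4(2), whp it contains a subset sum of $Y_{f_i}$. After $d$ rounds we have $z\in A$. So some typical $S$ puts the population of $\Gamma_f$ within $\delta'$ of $|\Gamma_f|T$ for every outer link $f$. Fix this $S$.

Now take each inner link $f$. By (5) and Lemma 4(1), whp some choice of $y_f$ puts the population of $\Gamma_f$ within $a/10$ of $|\Gamma_f|T$. Remove this error by moving population between the ends of $f$ inside their common hub. This affects no other set $\Gamma_{f'}$. Each share of a hub starts at $a/4$ or more and changes at most twice, so it stays positive. Remark 1 keeps the districts contiguous.

Every $\Gamma_f$ is now within $\delta/K$ of its target. The population of a district $u<K$ is a signed sum of fewer than $K$ of these totals. The same is true of districts $1,\dots,K-1$ together. This gives the required balance.

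**Step 6: the true ideal population.** Let $\pi(t)$ be the probability that the construction fails for the deterministic value $T=t/k$. This event depends only on populations in $Q$. For each fixed $R$, we have shown that $\pi(t)\to0$ uniformly for $|t-n|\le R\sqrt n$.

At least $\eta n/K$ counties lie outside $Q$. By the local limit theorem for i.i.d. variables with bounded density and finite variance [21, Chapter VII], their total population has density $O(n^{-1/2})$. The same bound holds for the density of $p(C)$ given the populations in $Q$. Hence the true failure probability is at most
$$\Pr\big[|p(C)-n|>R\sqrt n\,\big]+O(n^{-1/2})\int_{|t-n|\le R\sqrt n}\pi(t)\,dt\ \le\ \frac{b^2}{R^2}+o(1).$$
Let $R\to\infty$. □

### 5.4 Statewide Plans

**Proposition 4** *Fix a blueprint and $\varepsilon>0$.*

1. *If $k=K$, then whp some plan has $s\le\bar s$ and $\sigma\le\bar\sigma$.*
2. *If $k\to\infty$, then whp some plan has $s/k\le(\bar s+1)/K+\varepsilon$ and $\sigma/k\le(\bar\sigma+1)/K+\varepsilon$.*

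*Proof* Suppose that a region of population exactly $KT$ contains a good square $Q$. Divide $Q$ as in Proposition 3 and give the rest of the region to district $K$. That district is contiguous because it contains the outer ring of $Q$. Its population is within $\delta$ of $T$. Taking the region to be the whole state proves part 1.

For part 2, divide the state into horizontal bands of height $h$, with at most one shorter band left over. Take a Hamiltonian path through the counties that crosses the bands in alternating directions, column by column. If $N$ is even, let it cover the last two columns of each band row by row. Since $h$ is odd, the path leaves each full band at the corner where the next band begins.

Cut the path each time its cumulative population reaches a multiple of $T$. By Remark 1, for large $m$ this gives an exactly balanced plan with at most one split per cut. Collect consecutive districts into *batches* of $K$, leaving fewer than $K$ districts over.

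Redraw every batch that contains a good square as above. Counting the cut at its end, such a batch has at most $\bar s+1$ split counties and $\bar\sigma+1$ county splits. Any other batch has at most $K$ of each. It suffices to show that the expected number of other batches is $o(k)$.

Divide each full band into *slots* of $\lceil\eta h/(4K)\rceil$ columns. Call a slot *fine* if:

- the next $h$ columns form a good square that avoids the last two columns of the band; and
- the slot and this square together have population less than $KT$.

A batch that begins in a fine slot contains the slot's square. The slot and its square have at most $(K-\eta/2)m$ counties. So, by Proposition 3 and the law of large numbers, every slot away from the end of its band is fine with probability $1-o(1)$, uniformly.

There are $O(k)$ slots, and $O(1)$ batches begin in each. Only $O(N/h)=O(\sqrt k)$ batches begin near the ends of bands or in the short band. This proves the claim. □

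## 6 Max-Whole and Min-Split Results

*Proof of Theorem 1* We begin with the lower bounds. By Lemma 1 and Proposition 1, whp every plan has
$$\sigma/k\ge(1-1/x)_+-o(1)\qquad\text{and}\qquad s/k\ge\tfrac13(1-1/x)_+-o(1). \tag{6}$$
Suppose that a plan's clustering has $q$ clusters, of which $q_1$ have size one. For $k_i\ge2$, we have $\lceil(k_i-1)/3\rceil\ge\max\{1,k_i/4\}$. Lemma 1 therefore gives
$$s\ge(k-q_1)/4\qquad\text{and}\qquad s+\sigma\ge(q-q_1)+(k-q)=k-q_1. \tag{7}$$
If $x>x_1$, then Proposition 2 shows that whp every plan has $q_1<\varepsilon k$.

For the upper bounds, we choose group sizes greater than $x/2$ with a rational average $\mu=K/q>x$, and we apply Lemma 3 and Proposition 4. Repeating the list of sizes makes $1/K$ as small as we wish. In each case, $\bar\sigma/K=1-1/\mu$.

- **If $x<2$,** use sizes $1$ and $4$, with $\mu$ slightly above $\max\{1,x\}$. Then $\bar s=\bar\sigma/3$.
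- **If $x\ge4$,** let $3j+1\le x<3j+4$. Use sizes $3j+1$ and $3j+4$, with $\mu$ slightly above $x$. Both exceed $x/2$ because $j\ge1$. Again $\bar s=\bar\sigma/3$.
- **If $2\le x<4$,** use sizes $2$ and $4$, with any rational $\mu\in(x,4]$. Then $\bar s/K=1/\mu$.

The first two cases match both bounds in (6), which proves part 2. In the third case, $1/\mu$ can approximate any $t\in[\frac14,\frac1x]$. Taking $t=1/x$ completes part 1. Taking $t=1/4$ and using (6) gives part 4. The third case and (7) give part 3. □

*Remark 2* The proof also shows that $(\sigma^*-(k-q^*))/k\to0$ in probability for every $x$. Weak split duality is thus asymptotically tight in this model, in line with the experiments of [2]. Its counterpart $s^*\ge(k-q^*)/3$ is asymptotically tight in part 2 and has a linear gap in part 3.

*Remark 3* The vicinity and generalized vicinity inequalities of [1] miss almost all of these splits. Each requires a split county in a set that contains some county's *vicinity*, the ball of radius $U$ in population-weighted distance. Such a ball includes every county within $am/b$ grid steps. A sublattice of $O(1+n/m^2)=o(k)$ counties meets all of these balls. So the inequalities certify only $o(k)$ split counties, although $\Theta(k)$ are needed for every $x>1$.

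## 7 Case Study for a Fixed Number of Districts

**Theorem 2** *In the model of Section 2.1, fix $k\ge2$ and let $n\to\infty$.*

1. *Whp, a plan that keeps every county whole exists if $x<k/(k-1)$ and does not exist if $x>k/(k-1)$. That is, the smallest deviation of a whole-county plan is $\lambda^{-(1+o(1))n/(k-1)}$ in probability.*
2. *If $k=4$ and $x_1<x<4$, then whp the Pareto optimal values of $(s,\sigma)$ are exactly $(1,3)$ and $(2,2)$, as in Splitigan.*

*Proof* (1) A whole-county plan has $k$ clusters. If $x>k/(k-1)$, Proposition 1 rules this out.

If $x<k/(k-1)$, choose $w$ with $x(k-1)/k<w<1$. Take $k$ groups of size one and links $\{1,2\},\dots,\{k-1,k\},\{k,1\}$, each of weight $w$. Conditions (B1) and (B2) hold. A partition into $j\ge2$ classes cuts at least $j$ links of this cycle, and $jw>(j-1)x$ because $j\le k$. So (B3) holds. Proposition 4 gives a plan with $s=0$.

(2) By Proposition 2, whp no cluster has size one. A plan's clustering then has $q\in\{1,2\}$, and Lemma 1 gives $s\ge q$ and $\sigma\ge4-q$. So every plan scores at least $(1,3)$ or at least $(2,2)$, coordinatewise.

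One group of size four with no links is a blueprint with scores $(1,3)$. The groups $\{1,2\}$ and $\{3,4\}$, with links $\{1,4\}$ and $\{2,3\}$ of a common weight in $(x/2,2)$, form a blueprint with scores $(2,2)$. Proposition 4 realizes both. □

## 8 Conclusion

On a random grid with many districts and many counties per district, the cost of near-exact population balance is governed by the growth constant of self-avoiding walks crossing a square. We determined the limiting min-split value for every $x>0$, and the limiting max-whole value outside one window. When $x_1<4$, Splitigan's conflict holds throughout an interval of deviations, where each county kept whole costs one more county split to leading order.

We did not determine the max-whole limit for $2\le x\le x_1$ with $x<4$. In our construction a district owns half of each of its links, which stops it from balancing clusters of size one at $x=2$. Proposition 2 excludes those clusters only beyond $x_1$. Closing this gap appears to require counting crossing walks by the area and population on each side. Our proofs also give no efficient way to find the plans, and it remains open how small a deviation can be reached in polynomial time with whole counties.
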